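# Implicit Neural Representations Are Harmonic Dictionaries Outside a Small Set, for All Weights and Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Yüce, Ortiz-Jiménez, Besbinar and Frossard proved that an implicit neural representation (INR) with polynomial activations is a finite sum of integer harmonics of its input frequencies. Their bound on the order of these harmonics depends on neither the weights nor the frequencies. We remove the polynomial hypothesis and keep both forms of uniformity. For ReLU and every other continuous piecewise polynomial activation, harmonics of order $O(\delta^{-1}\log(1/\varepsilon))$ reproduce the network to relative accuracy $\varepsilon$ outside a set of density $\delta$. The constant is explicit, and the rate is optimal among bounded approximants for every nonzero frequency matrix. We also treat smooth activations, layer normalization and non-sinusoidal periodic mappings. This gives a dichotomy for tame activations: either the activation is a polynomial, or the worst-case energy beyond order $n$ is $\Theta(1/n)$ in every sufficiently large architecture.

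## 1. Introduction

An INR stores a signal as a neural network that maps coordinates to values. Many successful INRs first pass the coordinates through a bank of sinusoids [2, 3, 4]. Yüce et al. [1] showed that this bank acts as the generator of a dictionary: with $L-1$ hidden layers and polynomial activations of degree $K$, the output contains only harmonics of order at most $K^{L-1}$. Because this holds for all weights and frequencies, no training procedure can escape it.

The activations used in practice are not polynomials. One can approximate a ReLU by a polynomial, as suggested in [1], but the resulting error grows with the weights, and the limit on the architecture is lost. This leaves two questions:

1. *Does a non-polynomial INR stay close to a fixed finite dictionary, whatever its weights and frequencies?*
2. *How large must that dictionary be?*

Closeness at every point is impossible, since a ReLU network can make arbitrarily steep transitions. We show that the obstruction is confined to a small set. Elsewhere, one linear filter, chosen without knowing the weights, recovers the network with exponentially small error.

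The main difficulty is that the frequencies may satisfy arbitrary integer relations, as they do in positional encodings. The input features are then dependent, and the set of low-order harmonics may have large gaps. Our estimates are uniform over all such relations.

Our contributions are the following:

- We extend the theorem of [1] to piecewise polynomial activations, with no assumption on weights, frequencies or phases (Theorem 1).
- We prove that the resulting rate is optimal, and that for ReLU the order must grow exponentially with depth (Theorem 2).
- We cover normalization layers and periodic mappings other than the sine, two directions raised in the conclusion of [1]. We also determine the rate at which energy leaves the dictionary (Theorem 3).

## 2. Implicit Neural Representations

We use the architecture of [1], with scalar output and hidden widths $F_1,\dots,F_{L-1}$, where $L\ge2$:

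$$
\begin{aligned}
z^{(0)}&=\gamma(r)=\sin(\Omega r+\phi),\\
z^{(\ell)}&=\rho^{(\ell)}\big(W^{(\ell)}z^{(\ell-1)}+b^{(\ell)}\big),\qquad \ell=1,\dots,L-1,\\
f_\theta(r)&=W^{(L)}z^{(L-1)}+b^{(L)}.
\end{aligned}\tag{1}
$$

Here $r\in\mathbb R^D$, and $\Omega$ has rows $\Omega_1,\dots,\Omega_T$. We assume $\Omega\ne0$, since otherwise $f_\theta$ is constant. The *architecture* consists of $T$, the widths and the activations.

**Harmonic dictionaries.** The harmonics of order at most $n$ are

$$
\mathcal H_n=\Big\{\sum_{t=1}^T s_t\Omega_t\ \Big|\ s\in\mathbb Z^T,\ \|s\|_1\le n\Big\}.
$$

Let $\mathcal D_n$ be the real span of the sinusoids with frequencies in $\mathcal H_n$. Theorem 1 of [1] states that $f_\theta\in\mathcal D_{K^{L-1}}$ when the activations are polynomials of degree at most $K$.

**Measures of error.** Means are limits of averages over $[-R,R]^D$ as $R\to\infty$. The *density* of a set is the upper limit of the fraction of $[-R,R]^D$ that it occupies. For a periodic set, this is its share of one period. We call $q$ an *$(\varepsilon,\delta)$-approximation* of $f$ if

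$$
\{r: |f(r)-q(r)|>\varepsilon\|f\|_\infty\}
$$

has density at most $\delta$.

Let $\hat f(\omega)$ be the mean of $f(r)e^{-\mathrm i\langle\omega,r\rangle}$. The energy beyond order $n$ is

$$
\mathcal E_n(f)=\sum_{\omega\notin\mathcal H_n}|\hat f(\omega)|^2.
$$

By Parseval's identity, it is the least mean-square error of an approximation from $\mathcal D_n$.

**Tame maps.** We call a map *tame* if it is definable in a fixed o-minimal expansion of the real field that contains the sine on $[0,2\pi]$; see [17]. One may take the Pfaffian closure of the structure of restricted analytic functions [18]. Then ReLU, tanh, softplus, SiLU, GELU, the Gaussian, and layer normalization with a positive stabilizing constant are all continuous and tame. The sine on the whole line is not tame.

## 3. Expressive Power of INRs

Suppose first that each activation is continuous and piecewise polynomial, with degree at most $K\ge1$ and at most $p\ge1$ knots. Put

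$$
d=K^{L-1},\qquad m=\#\{s\in\mathbb Z^T:\|s\|_1\le d\},\qquad
N=\sum_{\ell=1}^{L-1}F_\ell,\qquad M=\prod_{\ell=1}^{L-1}(pmF_\ell).
$$

For ReLU, $p=d=1$ and $m=2T+1$.

**Theorem 1.** *Fix such an architecture, any $\Omega$, and $\varepsilon,\delta\in(0,\frac12]$. There are an order*

$$
n\le 10^4\,pNMm^{10}\ \frac{\log(1/\varepsilon)}{\delta}\tag{2}
$$

*and gains $(v_\omega)_{\omega\in\mathcal H_n}$, equal to $1$ on $\mathcal H_d$, with the following property. For all weights, biases and phases, the function*

$$
q(r)=\sum_{\omega\in\mathcal H_n}v_\omega\,\hat f_\theta(\omega)\,e^{\mathrm i\langle\omega,r\rangle}
$$

*belongs to $\mathcal D_n$, satisfies $\|q\|_\infty\le2^m\|f_\theta\|_\infty$, and is an $(\varepsilon,\delta)$-approximation of $f_\theta$.*

*Proof.* See Appendix A.1. ∎

For polynomial activations the filter returns $f_\theta$ exactly, in agreement with [1]. For the others, the error outside a set of density $\delta$ decays like $e^{-cn\delta}$. The next theorem shows that this cannot be improved.

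**Theorem 2.** *Let $\Omega\ne0$ and $\phi$ be arbitrary, and let all layers use the same activation $\rho$.*

*(a) Suppose that $\rho$ is as above but is not a polynomial, and that $F_1\ge K+2$. There are $C,\delta_0>0$, depending only on $\rho$, such that the following holds for $0<\varepsilon\le\frac14$ and $0<\delta\le\delta_0$. There is a network with $\|f_\theta\|_\infty=1$ for which every $(\varepsilon,\delta)$-approximation $q\in\mathcal D_n$ with $\|q\|_\infty\le A$, where $A\ge1$, satisfies*

$$
\log(1/\varepsilon)\le C\big(n\delta+\log(2A)\big).\tag{3}
$$

*(b) If $\rho$ is the ReLU and all widths are at least $2$, the same holds with absolute constants and with $n\delta$ replaced by $n\delta/\prod_\ell F_\ell$.*

*Proof.* See Appendix A.2. ∎

Take $A=2^m$ and let $\varepsilon$ and $\delta$ be small. For ReLU networks of constant width $F\ge2$, the least order $n^*$ that works for all weights then satisfies

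$$
c\,F^{L-1}\,\frac{\log(1/\varepsilon)}{\delta}\ \le\ n^*\ \le\ 10^4(L-1)F^L(2T+1)^{L+9}\,\frac{\log(1/\varepsilon)}{\delta}.
$$

The exponential growth with depth found in [1] therefore persists for ReLU. Its base lies between $F$ and $F(2T+1)$.

We now enlarge the class of networks. A *tame INR* has the form (1) with two changes. Each $\rho^{(\ell)}:\mathbb R^{F_\ell}\to\mathbb R^{F_\ell}$ may be any continuous tame map, not necessarily elementwise. The sine in $\gamma$ may be replaced by any continuous $2\pi$-periodic function that is tame on one period. These maps count as part of the architecture.

**Theorem 3.** *Fix a tame architecture and $\alpha>0$. There is a constant $C$ such that, for all weights, biases, frequencies and phases:*

*(a) For $\varepsilon,\delta\in(0,\frac12]$, the network has an $(\varepsilon,\delta)$-approximation $q\in\mathcal D_n$ with $n\le C\varepsilon^{-\alpha}/\delta$ and $\|q\|_\infty\le C\|f_\theta\|_\infty$.*

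*(b) For every $n\ge1$, we have $\mathcal E_n(f_\theta)\le C\|f_\theta\|_\infty^2/n$.*

*Conversely:*

*(c) Let all layers of (1) use a continuous tame $\rho:\mathbb R\to\mathbb R$ that is not a polynomial. There are $F_0,c>0$, depending only on $\rho$, with the following property. If $L\ge3$ and all widths are at least $F_0$, then for every $\Omega\ne0$, $\phi$ and $n\ge1$, some nonzero network has $\mathcal E_n(f_\theta)\ge c\|f_\theta\|_\infty^2/n$.*

*Proof.* See Appendix A.3. ∎

Together with [1], this leaves two possibilities for a tame activation. The worst-case energy either vanishes beyond a finite order or decays exactly like $1/n$. Smoothness of the activation does not improve this rate.

These results say more than that high frequencies are weak.

**Example.** Let $D=1$ and $\Omega=(Q,Q+1)^\top$, where $Q$ is a large integer. Every element of $\mathcal H_n$ lies within $n$ of a multiple of $Q$, because

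$$
s_1Q+s_2(Q+1)\equiv s_2\pmod Q.
$$

For $n\ll Q$, the dictionary is a sparse comb. By Theorem 3(b), a tame INR bounded by $1$ puts energy at most $C/n$ between its teeth, with $C$ independent of $Q$ and the weights. This includes frequencies near $Q/2$, which are lower than both input frequencies.

## 4. Failure modes of INRs

Two failure modes were linked to the harmonic expansion in [1]. Both can now be quantified for non-polynomial networks.

### 4.1. Imperfect recovery

Let $g$ be an almost periodic target with $|g|\le1$. Clipping a network to $[-1,1]$ does not increase its error on $g$, and the clipped network is again a tame INR. By Theorem 3(b) and the triangle inequality, the root-mean-square error of every network of a given tame architecture is at least

$$
\sqrt{\mathcal E_n(g)}-\sqrt{C/n}.
$$

No bound on the weights or the output is needed. Thus the target frequencies must be integer combinations of the input frequencies of sufficiently low order.

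### 4.2. Aliasing

Frequencies in $\mathcal H_n$ have norm at most $n\max_t\|\Omega_t\|_2$. The energy of a tame INR above a cutoff $R$ is therefore

$$
O\big(\|f_\theta\|_\infty^2\max_t\|\Omega_t\|_2/R\big)
$$

at every stage of training.

Networks with sine activations admit no such guarantee. The Fourier coefficients of $\sin(w\sin r)$ are bounded by the Bessel values $|J_k(w)|$, each of which tends to $0$ as $w\to\infty$. Its mean square tends to $1/2$. Hence $\mathcal E_n\to1/2$ for each fixed $n$, and tameness cannot simply be dropped from Theorem 3.

## 5. Related work

The closest results are [1] and its extension to general first-layer templates by Roddenberry et al. [5], whose main theorem also assumes polynomial activations. Finite harmonic expansions hold for multiplicative filter networks as well [6]. Novello et al. [7] expand sinusoidal networks and bound the amplitudes in terms of the weights. The Fourier decay estimates for ReLU networks of Rahaman et al. [8] and Giryes [9] also have weight-dependent constants. To our knowledge, no earlier result bounds the harmonic order of a non-polynomial INR uniformly in both weights and frequencies.

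Weight-independent polynomial approximation is familiar in learning theory under Gaussian inputs [10, 11]. From Kane [11] we borrow the idea of counting sign changes along a measure-preserving motion. The features here need not have a product distribution, and Theorem 1 requires pointwise control with exponential accuracy. The rate $\delta^{-1}\log(1/\varepsilon)$ is classical for the univariate sign function; see Eremenko and Yuditskii [12].

Several other tools are classical. Piece counting along lines and sawtooth constructions follow Telgarsky [13]. Lemma 1 is an elementary form of estimates in the Turán–Nazarov theory [14]. Lemma 3 combines Jackson kernels with the doubling property of Bohr sets [16], and Lemma 6 is Vitushkin's counting argument [19]. O-minimality has also been used to bound the sample complexity of networks with unrestricted parameters [20].

## 6. Conclusion

The dictionary description of INRs survives the passage to ReLU and other tame activations, uniformly in the weights and frequencies. An exceptional set must be allowed, and for piecewise polynomial activations we have found the optimal trade-off between its density, the accuracy and the harmonic order.

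We have not optimized the dependence on $T$ or the norm bound $2^m$, and the upper-bound constants in Theorem 3 are not explicit. For incommensurable frequencies, our statements concern averages over all of space and not a prescribed window. It remains open whether the logarithmic rate of Theorem 1 holds for activations such as tanh and GELU.

# Appendix

## A. Deferred proofs

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $G\subseteq\mathbb T^T$ be the closure of $\{\Omega r:r\in\mathbb R^D\}$. It is a compact group, with Haar probability measure $\mu$. Replacing $\Omega r$ by $u$ in (1) defines a continuous function $\Phi$ on $\mathbb T^T$ such that

$$
f_\theta(r)=\Phi(\Omega r),\qquad \|f_\theta\|_\infty=\max_G|\Phi|.
$$

By the Kronecker–Weyl theorem, the mean of $g(\Omega r)$ equals $\int g\,d\mu$ for continuous $g$. Consequently, for closed $E\subseteq G$, the set $\{r:\Omega r\in E\}$ has density at most $\mu(E)$.

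A *trigonometric polynomial of order $n$* is a linear combination of the functions $e^{\mathrm i\langle s,u\rangle}$ with $\|s\|_1\le n$. If it is real on $G$, it defines an element of $\mathcal D_n$.

Write $|y|$ for the sup-distance from $y\in\mathbb T^T$ to $0$, and put

$$
B_\eta=\{y\in G:|y|\le\eta\}.
$$

For $\eta\le1$ we regard $B_\eta$ as a subset of $[-\eta,\eta]^T$.

### A.1. Proof of Theorem 1

We show that, for most $u\in G$, the network is a single trigonometric polynomial on $u+B_\eta$. We then build a filter that reproduces such polynomials and is almost supported in $B_\eta$.

#### A.1.1. Preliminary lemmas

**Lemma 1.** *Let $g(x)=\sum_{j=1}^m c_je^{\mathrm i\xi_jx}$ be real-valued, with $\xi_j\in[-\sigma,\sigma]$. Let $I$ be an interval of length $1/\sigma$.*

*(a) Either $g\equiv0$, or $g$ has at most $m-1$ zeros in $I$.*

*(b) For $\lambda>0$, the set of $x\in I$ such that $|g^{(j)}(x)|>\lambda^j|g(x)|$ for some $1\le j\le m$ has measure at most $3m^4/\lambda$.*

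*(c) If $m\sigma\le\frac14$ and $|g^{(j)}(0)|\le2^{-j}|g(0)|$ for $1\le j\le m$, then $g(1)$ and $g(0)$ have the same sign in $\{-,0,+\}$.*

*Proof.* (a) Merge equal frequencies and discard zero terms. The remaining frequencies are symmetric about $0$. Hence $g$ is annihilated by a product of operators $\partial$ and $\partial^2+\xi_j^2$ of total order at most $m$.

If $x_0$ is the midpoint of $I$, then $w=\cos(\xi_j(x-x_0))$ is positive on $I$, and

$$
(\partial^2+\xi_j^2)g=w^{-1}\big(w^2(g/w)'\big)'.
$$

So $g$ is reduced to zero in at most $m$ steps, each of which multiplies by a positive function and then differentiates. The last nonzero function in this chain has no zeros in $I$. Rolle's theorem gives the claim.

(b) If $|g^{(j)}|>\lambda^j|g|$, then $|g^{(k+1)}|>\lambda|g^{(k)}|$ for some $k<j$. Derivatives of $g$ are sums of the same type. It therefore suffices to bound the measure of $\{|g'|>\lambda|g|\}\cap I$ by $3m^3/\lambda$, for $g\not\equiv0$.

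The functions $g$ and $g'\pm\lambda g$ are nonzero sums of the same type. By (a), their zeros cut $I$ into at most $3m$ open intervals. Let $J$ be one of these on which $|g'|>\lambda|g|$. After reflecting if necessary, $(\log|g|)'>\lambda$ on $J$.

Let $\tau g(x)=g(x-z)$. Since $\prod_j(1-e^{\mathrm i\xi_jz}\tau)g=0$,

$$
|g(x)|\le\sum_{k=1}^m\binom mk|g(x-kz)|.
$$

If $J$ were longer than $m^2/\lambda$, we could take $z=m/\lambda$ with all these points in $J$. This would give

$$
1\le(1+e^{-m})^m-1\le e^{1/e}-1<1.
$$

Thus each such $J$ has length at most $m^2/\lambda$.

(c) We have $\prod_j(\partial-\mathrm i\xi_j)g=0$. For $j>m$, induction gives

$$
|g^{(j)}(0)|\le\sum_{k=1}^m\binom mk\sigma^k2^{k-j}|g(0)|
=2^{-j}\big((1+2\sigma)^m-1\big)|g(0)|\le2^{-j}|g(0)|.
$$

The Taylor series now yields $|g(1)-g(0)|\le(e^{1/2}-1)|g(0)|$, and $e^{1/2}-1<1$. ∎

The segment between two nearby points of $G$ may leave $G$. The next lemma enlarges $G$, at a given scale, so that we can move along all such segments while preserving a measure.

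**Lemma 2.** *Let $0<\eta\le1$. There are linearly independent $y_1,\dots,y_k\in B_\eta$, with $1\le k\le T$, and a probability measure $\tilde\mu$ on $\mathbb T^T$ such that:*

*(a) $B_\eta\subseteq\Pi:=\{\sum_i t_iy_i:t\in[-1,1]^k\}$.*

*(b) $\tilde\mu$ is invariant under translation by every real linear combination of the $y_i$.*

*(c) For each Borel set $U\subseteq\mathbb T^T$ there is a Borel set $Z\subseteq G$ with $\mu(Z)\le\tilde\mu(U)$ such that every $u\in G\setminus Z$ satisfies $u+\Pi\subseteq u'+2\Pi$ for some $u'\notin U$.*

*Proof.* Among the bases of $\operatorname{span}B_\eta$ contained in the compact set $B_\eta$, choose one whose determinant has maximal absolute value. Cramer's rule gives (a).

Let $\tilde\mu$ be the law of $u+\sum_i t_iy_i$, where $u\sim\mu$ and $t$ is independent and uniform on $[0,1]^k$. For continuous $g$, the function

$$
t\mapsto\int g\Big(u+\sum_i t_iy_i\Big)\,d\mu(u)
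$$

is $\mathbb Z^k$-periodic, because $y_i\in G$. Its average over a unit cube is unchanged by shifts, which proves (b).

For (c), let $Z$ consist of those $u$ for which $u+\sum_i t_iy_i\in U$ for almost every $t\in[0,1]^k$. Then $\mu(Z)\le\tilde\mu(U)$ by Fubini's theorem. If $u\notin Z$, some $u'\in u+\Pi$ lies outside $U$, and $u+\Pi\subseteq u'+2\Pi$. ∎

**Lemma 3.** *For integers $a\ge1$ and $b\ge16T^2$, there is a probability measure $\nu$ on $G$ whose density with respect to $\mu$ is a trigonometric polynomial of order $Tab$, and which satisfies*

$$
\nu\{|y|>\pi x/a\}\le x^{-b}\qquad(x\ge2).
$$

*In particular, $\int|y|\,d\nu\le7/a$.*

*Proof.* For $R\ge1$, the cube $[-R\eta,R\eta]^T$ is covered by at most $(3R)^T$ cubes of side $\eta$. Each of these meets $G$ in a subset of a translate of $B_\eta$. Hence

$$
\mu(B_{R\eta})\le(3R)^T\mu(B_\eta).\tag{4}
$$

The normalized Fejér kernel

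$$
\chi(x)=\left(\frac{\sin(ax/2)}{a\sin(x/2)}\right)^2
$$

is a convex combination of the functions $\cos jx$ with $|j|<a$. On $[-\pi,\pi]$ it satisfies

$$
1-a^2x^2/2\le\chi(x)\le\min\{1,(\pi/(a|x|))^2\}.
$$

Let $\nu$ have density proportional to $\prod_t\chi(y_t)^b$. This product is at least $1/2$ on $B_{1/(ab)}$, and at most $X^{-2b}$ when $|y|>\pi X/a$. By (4), for $X\ge2$,

$$
\nu\{\pi X/a<|y|\le2\pi X/a\}\le2(19b)^TX^{T-2b}.
$$

Summing over $X=2^jx$, $j\ge0$, bounds the tail by

$$
4(19b)^Tx^{T-2b}\le4(38b)^T2^{-b}x^{-b}.
$$

Since $T\le\sqrt b/4$ and $\log_2(38b)\le3\sqrt b$ for $b\ge16$, the factor in front of $x^{-b}$ is at most $4\cdot2^{-b/4}\le1$. Integrating the tail gives the last assertion. ∎

For the next lemma we use the Brudnyi–Ganzburg inequality [15]. If $V\subset\mathbb R^k$ is a convex body, $E\subseteq V$ has positive measure, and $Q$ is a real polynomial of degree at most $j$, then

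$$
\sup_V|Q|\le\big(4k\operatorname{vol}V/\operatorname{vol}E\big)^j\sup_E|Q|.\tag{5}
$$

We also note that $m\ge2dT+1$, by counting lattice points on the coordinate axes.

**Lemma 4.** *In the setting of Theorem 1, let $0<\eta\le1/(4m^2)$. There is a Borel set $Z\subseteq G$ with*

$$
\mu(Z)\le96\,pNMm^6\eta
$$

*such that, for each $u\in G\setminus Z$, the function $\Phi$ agrees on $u+B_\eta$ with a trigonometric polynomial of order $d$.*

*Proof.* **Patterns.** There are at most $pN$ pairs consisting of a neuron and a knot of its activation. The *pattern* of $u\in\mathbb T^T$ lists, for each pair, the sign in $\{-,0,+\}$ of the preactivation minus the knot.

Given a pattern $P$, replace each activation by the polynomial piece that $P$ selects, taking the right-hand piece at a knot. Let $\Phi^P$ be the output of this polynomial network. For each pair $e$, let $h_e^P$ be its preactivation minus the knot. By [1, Theorem 1], applied with the identity frequency matrix, these are trigonometric polynomials of order $d$.

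By induction over the layers, a point has pattern $P$ if and only if every $h_e^P$ has the prescribed sign there. At such a point, $\Phi=\Phi^P$.

**One direction.** Take $\Pi$ and $\tilde\mu$ from Lemma 2, and set $\sigma=m\eta$ and $\lambda=1/(16m)$. For $v\in2\Pi$, each function $x\mapsto h_e^P(u+xv)$ is a sum as in Lemma 1, since its frequencies have absolute value at most $2dT\eta\le\sigma$.

Fix $u\in\mathbb T^T$ and $v\in\Pi$, and let $I=[0,1/\sigma]$. Consider a subinterval on which the pattern of the first $\ell-1$ layers at $u+xv$ is constant. By Lemma 1(a), layer $\ell$ cuts it into at most $1+pF_\ell(m-1)\le pmF_\ell$ pieces. So, apart from finitely many points, $I$ is a union of at most $M$ intervals of constant pattern.

Call $(u,v)$ *bad* if, with $P$ the pattern of $u$,

$$
|\partial_v^jh_e^P(u)|>\lambda^j|h_e^P(u)|
$$

for some $e$ and some $1\le j\le m$. By Lemma 1(b), the fraction of $x\in I$ for which $(u+xv,v)$ is bad is at most

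$$
M\cdot pN\cdot\frac{3m^4}{\lambda}\cdot\sigma=48\,pNMm^6\eta.
$$

By Lemma 2(b) and Fubini's theorem, this also bounds $\tilde\mu\{u:(u,v)\text{ is bad}\}$ for each $v\in\Pi$.

**All directions.** Let $U$ be the set of $u$ for which $(u,v)$ is bad for at least half of the $v\in\Pi$. Markov's inequality gives $\tilde\mu(U)\le96\,pNMm^6\eta$.

Let $u'\notin U$ have pattern $P$. With $v=\sum_i t_iy_i$, the derivative $\partial_v^jh_e^P(u')$ is a homogeneous polynomial of degree $j$ in $t$. For $j\le m$, it is bounded by $\lambda^j|h_e^P(u')|$ on at least half of $[-1,1]^k$. By (5) and homogeneity,

$$
|\partial_v^jh_e^P(u')|\le(16k\lambda)^j|h_e^P(u')|\le2^{-j}|h_e^P(u')|
\qquad(v\in2\Pi),
$$

where we used $k\le T\le m/2$.

Since $m\sigma\le1/4$, Lemma 1(c) shows that every $h_e^P$ has constant sign on $u'+2\Pi$. Hence $\Phi=\Phi^P$ there. Parts (a) and (c) of Lemma 2 complete the proof. ∎

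#### A.1.2. Main proof

**The filter.** Set

$$
\eta=\frac{\delta}{96\,pNMm^6},\qquad
a=\Big\lceil\frac{2\pi m}{\eta}\Big\rceil,\qquad
b=4m^2\lceil\log_2(1/\varepsilon)\rceil,\qquad
n=Tab+d.
$$

We have $a\le7m/\eta$, $b\le12m^2\log(1/\varepsilon)$ and $n\le mab$. These inequalities give (2).

Since $b\ge16T^2$, Lemma 3 provides a measure $\nu$. Let $\nu'$ be $\nu$ conditioned on $B_{\eta/m}$. The tail bound with $x=2$ shows that $\nu-\nu'$ has total variation norm at most $2^{1-b}$.

For each of the $m$ vectors $s\in\mathbb Z^T$ with $\|s\|_1\le d$, define an operator on continuous functions on $G$ by

$$
A_sg(u)=\int g(u+y)e^{-\mathrm i\langle s,y\rangle}\,d\nu(y).
$$

Define $A_s'$ in the same way using $\nu'$. These are commuting convolution operators of norm at most $1$, and both $A_s$ and $A_s'$ fix $e^{\mathrm i\langle s,u\rangle}$. Put

$$
R=\prod_s(\mathrm{Id}-A_s),\qquad R'=\prod_s(\mathrm{Id}-A_s'),\qquad q=\Phi-R\Phi.
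$$

Both $R$ and $R'$ annihilate every trigonometric polynomial of order $d$.

The kernel of $A_s$ is a trigonometric polynomial of order $n$, and every term in the expansion of $\mathrm{Id}-R$ contains some $A_s$. Thus $q$ has order $n$, and $\|q\|_\infty\le2^m\|f_\theta\|_\infty$ on $G$. It is real because the set of indices $s$ is symmetric.

The Fourier multipliers of $\mathrm{Id}-R$ are the gains $v_\omega$. They equal $1$ on $\mathcal H_d$ and do not depend on the weights, biases or phases.

**The error.** We may assume $\|f_\theta\|_\infty=1$. Replacing the factors one at a time gives

$$
\|R-R'\|\le m\,2^{m-1}2^{1-b}<\varepsilon.
$$

The value $R'\Phi(u)$ depends only on the restriction of $\Phi$ to $u+B_\eta$. By Lemma 4, it vanishes outside a set $Z$ with $\mu(Z)\le\delta$. Therefore

$$
|\Phi-q|=|(R-R')\Phi|<\varepsilon\qquad\text{on }G\setminus Z.
$$

The closed set $\{u\in G:|\Phi(u)-q(u)|\ge\varepsilon\}$ has measure at most $\delta$. Its preimage in $\mathbb R^D$ then has density at most $\delta$. ∎

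### A.2. Proof of Theorem 2

#### A.2.1. Preliminary lemma

**Lemma 5.** *Let $q$ be a real exponential sum with frequencies in $[-n,n]$ and $|q|\le A$ on $\mathbb R$, where $A\ge1$. Let $I$ be a closed interval of length $l$. Suppose that $|q|\le\varepsilon$ on at least a quarter of $I$, and that $|q|\ge\frac14$ at some point of $I$. Then $\log(1/\varepsilon)\le C(nl+\log(2A))$, with $C$ absolute.*

*Proof.* Let $k=\lceil6nl+\log_2(8A)\rceil$. Choose greedily $k$ points of $I$ at which $|q|\le\varepsilon$, with consecutive gaps at least $l/(4k)$. Their Lagrange interpolant is bounded on $I$ by

$$
\varepsilon\sum_{j=1}^k\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}\le\varepsilon(8e)^k.
$$

Bernstein's inequality gives $|q^{(k)}|\le An^k$. The interpolation error is therefore at most $A(nl)^k/k!\le A2^{-k}\le1/8$. Hence $\varepsilon(8e)^k\ge1/8$. ∎

#### A.2.2. Main proof

Let $\Omega_*$ be a row of $\Omega$ of largest Euclidean norm, with phase $\phi_*$, and put $x=\langle\Omega_*,r\rangle+\phi_*$. Our networks will use only the feature $\sin x$. On a line parallel to $\Omega_*$, parametrized by $x$, every element of $\mathcal D_n$ has frequencies in $[-n,n]$.

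Suppose that $E\subseteq\mathbb R^D$ has density at most $\delta$, and that $J$ non-overlapping arcs of $\mathbb T$ are given. Then:

> $(*)$ Some segment parallel to $\Omega_*$, along which $x$ runs through one of these arcs, meets $E$ in $x$-measure at most $7\delta/J$.

Otherwise, Fubini's theorem would give $E$ density at least $7\delta/(2\pi)>\delta$. We apply $(*)$ to $E=\{|f_\theta-q|>\varepsilon\}$.

**Part (a).** Write $\Delta_z\rho(x)=\rho(x+z)-\rho(x)$. For any $k$, there is a $z$ with $\Delta_z^k\rho\not\equiv0$. Otherwise, dividing by $z^k$ and letting $z\to0$ would give $\rho^{(k)}=0$ as a distribution, making $\rho$ a polynomial.

For $k=K+1$, this difference has compact support and uses $K+2$ neurons. After rescaling its argument and value, we obtain a continuous $h$ supported in $[-1,1]$ with $\max h=\max|h|=1$. It is at least $3/4$ on an interval of some length $w\in(0,2]$.

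At a point $x_0$ with $\rho'(x_0)\ne0$,

$$
\frac{\rho(x_0+zx)-\rho(x_0)}{z\rho'(x_0)}\longrightarrow x\qquad(z\to0)\tag{6}
$$

locally uniformly. The remaining layers can therefore approximate the identity.

Let $\delta_0=w/32$ and $\beta=8\delta/w\le1/4$. Choose a network with $\|f_\theta\|_\infty=1$ that is uniformly within $\varepsilon$ of $h(\beta^{-1}\sin x)$. On the arc $I=[-4\beta,4\beta]$, the latter function vanishes when $|x|\ge2\beta$. It is at least $3/4$ on a subset of measure at least $w\beta>7\delta$.

Apply $(*)$ with $J=1$, and note that $7\delta<2\beta$. On the resulting segment, $|q|\le2\varepsilon$ on at least a quarter of $I$, and $|q|\ge1/4$ somewhere. Lemma 5 gives (3).

**Part (b).** For $\ell\le L-2$, use $F_\ell$ ReLUs to form the sawtooth that maps each of $F_\ell$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. In the last hidden layer, form $k=\lfloor F_{L-1}/2\rfloor$ steep ramps, alternately up and down between $0$ and $1$, centred at the points $(j-\frac12)/k$.

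The composition takes values in $[0,1]$ and has

$$
J=k\prod_{\ell\le L-2}F_\ell\ge\tfrac13\prod_{\ell\le L-1}F_\ell
$$

transitions in $[0,1]$, centred at the points $(j-\frac12)/J$. Apply it to $2\sin x$. The transitions with $x\in[0,\pi/6]$ are at least $1/(2J)$ apart.

For $\delta\le1/60$, the arcs of length $l=30\delta/J$ centred at these transitions do not overlap. If the ramps are steep enough, the network equals each of $0$ and $1$ on at least $49\%$ of every arc. By $(*)$, on some corresponding segment $E$ occupies a fraction at most $7/30$. Since $0.49-7/30>1/4$, Lemma 5 applies and gives

$$
\log(1/\varepsilon)\le C\big(n\delta/J+\log(2A)\big).\qquad∎
$$

### A.3. Proof of Theorem 3

We use the following standard facts [17]:

- The sets in a definable family have a uniformly bounded number of connected components.
- For each $\kappa$, a definable function is $C^\kappa$ outside a closed definable set of lower dimension. Its $C^\kappa$ locus and derivatives are definable, uniformly in families.
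- A definable function of one variable is eventually monotone.

#### A.3.1. Preliminary lemma

**Lemma 6.** *For a definable family of sets $X\subseteq[-2,2]^k$, there is a constant $C$ such that, for $0<\eta\le1$, the $\eta$-neighbourhood of $X$ in $[-2,2]^k$, in the sup norm, has volume at most $C(\operatorname{vol}X+\eta)$.*

*Proof.* Divide $[-2,2]^k$ into closed grid cubes of side comparable to $\eta$. The cubes contained in $X$ have total volume at most $\operatorname{vol}X$. Every other cube meeting $X$ has a minimal face on which the indicator of $X$ is not constant.

If this face is an edge, it contains a boundary point of the section of $X$ by the corresponding grid line. If it has dimension at least $2$, the indicator is constant on its connected boundary. Its relative interior then contains a whole component of the section of $X$, or of its complement, by the affine span of the face.

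Each grid line or higher-dimensional grid plane thus contains a bounded number of minimal faces. There are $O(\eta^{1-k})$ such lines and planes, and each face belongs to at most $2^k$ cubes. The remaining cubes meeting $X$ therefore have total volume $O(\eta)$. Passing to neighbouring cubes costs a constant factor. ∎

#### A.3.2. Main proof

For (a) and (b), assume $\|f_\theta\|_\infty=1$ and clip $\Phi$ to $[-1,1]$. This does not change it on $G$. Constants depend only on the architecture and $\alpha$.

**Part (a).** Fix an integer $\kappa>1/\alpha$. Let $0<\eta\le1/2$, take $y_1,\dots,y_k$ from Lemma 2, and set

$$
g_u(t)=\Phi\Big(u+\eta^{-1}\sum_i t_iy_i\Big).
$$

On $[-3,3]^k$, these functions belong to a definable family that depends only on the architecture and $k\le T$. Its parameters are the weights, the biases, the point $u+\phi\in[-\pi,\pi]^T$, and the vectors $y_i/\eta\in[-1,1]^T$.

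Fix finitely many unit vectors $v$ such that the operators $\partial_v^\kappa$ span all derivatives of order $\kappa$. For $\lambda>0$, let $X_u\subseteq[-2,2]^k$ consist of the points near which $g_u$ is not $C^\kappa$, together with those at which $|\partial_v^\kappa g_u|>\lambda^\kappa$ for one of these $v$.

The first set is null. For each $v$, the second meets every line in direction $v$ in a bounded number of intervals. Each has length at most $2\kappa/\lambda$, because a $\kappa$-th difference of step $z$ inside it has absolute value between $(z\lambda)^\kappa$ and $2^\kappa$. Hence $\operatorname{vol}X_u\le C/\lambda$.

Let $U$ be the set of $u$ for which $X_u$ meets $[-2\eta,2\eta]^k$. For $t\in[0,1]^k$, the point $u+\eta^{-1}\sum_i t_iy_i$ lies in $U$ exactly when $t$ is within $2\eta$ of $X_u$. Lemmas 2(b) and 6 give

$$
\tilde\mu(U)\le C(\lambda^{-1}+\eta).
$$

By Lemma 2(c), for all $u\in G$ outside a set $Z$ of at most this measure, $g_u$ is $C^\kappa$ on $[-\eta,\eta]^k$, with derivatives of order $\kappa$ bounded by $C\lambda^\kappa$.

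If $z_1,\dots,z_\kappa\in B_{\eta/\kappa}$, all their subset sums lie in $B_\eta$, and hence in the convex set $\Pi$. Therefore

$$
|\Delta_{z_1}\cdots\Delta_{z_\kappa}\Phi(u)|\le C(\eta\lambda)^\kappa\qquad(u\in G\setminus Z).\tag{7}
$$

Choose $\lambda=C_1/\delta$ with $C_1$ large, and then $\eta=c_1\delta\varepsilon^{1/\kappa}$ with $c_1$ small. This makes $\mu(Z)\le\delta$ and the right side of (7) at most $\varepsilon/2$.

Take $\nu$ from Lemma 3 with $a=\lceil2\pi\kappa/\eta\rceil$ and with $b$ a sufficiently large multiple of $\lceil\log_2(1/\varepsilon)\rceil$. Let $\nu'$ be $\nu$ conditioned on $B_{\eta/\kappa}$. Define $A_0$ and $A_0'$ as in A.1.2, and put

$$
q=\Phi-(\mathrm{Id}-A_0)^\kappa\Phi.
$$

Then $|q|\le2^\kappa$, and $q$ has order

$$
Tab\le C\delta^{-1}\varepsilon^{-1/\kappa}\log(1/\varepsilon)\le C'\delta^{-1}\varepsilon^{-\alpha}.
$$

By (7), $|(\mathrm{Id}-A_0')^\kappa\Phi|\le\varepsilon/2$ outside $Z$. Replacing $A_0'$ by $A_0$ changes this by at most $\kappa2^{\kappa-b}<\varepsilon/2$. Thus $|\Phi-q|<\varepsilon$ outside $Z$, which proves (a).

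**Part (b).** Let $0\ne y\in G$ be represented in $[-\pi,\pi]^T$, and put $k=\lceil1/|y|\rceil$. Since $\|ky\|_\infty\le1+\pi$, the functions $x\mapsto\Phi(u+xky)$ on $[0,1]$ belong to one definable family. Their level sets have at most $C_0$ components, for some constant $C_0$.

Only countably many level sets of such a function contain an interval. Banach's indicatrix formula, which expresses the variation of a continuous function as the integral of its number of preimages, bounds the variation by $2C_0$.

The $k$ increments between the points $u+jy$, $0\le j\le k$, have the same distribution under $\mu$. Consequently,

$$
\int|\Phi(u+y)-\Phi(u)|\,d\mu(u)\le2C_0/k\le2C_0|y|.
$$

For $n\ge16T^3$, take $b=16T^2$ and $a=\lfloor n/(Tb)\rfloor$ in Lemma 3. Then $A_0\Phi$ has order $n$ and is bounded by $1$, so

$$
\mathcal E_n(f_\theta)\le2\int|\Phi-A_0\Phi|\,d\mu\le28C_0/a\le C/n.
$$

For smaller $n$, use $\mathcal E_n(f_\theta)\le1$.

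**Part (c).** We first find a nonzero continuous function $h$ with $h(x)=O(|x|^{-2})$ that is a locally uniform limit of networks of bounded width with at most two hidden layers.

Suppose that $\rho(x)=O(|x|^j)$ at both ends, for an integer $j\ge0$. Each derivative of $\rho$ exists and is monotone far enough out on either half-line. Applying the mean value theorem between $x/2$ and $x$, and between $x$ and $2x$, gives $\rho^{(i)}(x)=O(|x|^{j-i})$ by induction. We may take $h=\Delta_z^{j+2}\rho$, which is nonzero for some $z$, as in A.2.2.

Otherwise, after a reflection and a change of sign, $\rho$ is eventually positive and increasing and is not polynomially bounded at $+\infty$. Put $w=\rho/\rho'$. The limit of $w(x)/x$ exists by definability. It is $0$, since otherwise $(\log\rho)'=O(1/x)$. The limit of $w'$ also exists, and it is $0$ by l'Hôpital's rule.

It follows that $w(t+xw(t))/w(t)\to1$ locally uniformly in $x$ as $t\to\infty$. Hence

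$$
\log\frac{\rho(t+xw(t))}{\rho(t)}=\int_0^x\frac{w(t)}{w(t+sw(t))}\,ds\longrightarrow x.
$$

One neuron therefore approximates $e^x$ locally uniformly, and we may take $h(x)=\exp(-e^x-e^{-x})$.

Normalize so that $|h|\le1$, and let $\Omega_*$ and $x$ be as in A.2.2. By (6), the function $f=h(\beta^{-1}\sin x)$ is a uniform limit of networks of the given architecture. For small $\beta$, the mean of $|f|$ is at most $C_2\beta$ and the mean of $f^2$ is at least $c_2\beta$, with constants depending only on $\rho$.

The frequencies of $f$ are integer multiples of $\Omega_*$. Only $2n+1$ of these lie in $\mathcal H_n$, because $\Omega_*$ has maximal norm. Each Fourier coefficient has absolute value at most $C_2\beta$, so

$$
\mathcal E_n(f)\ge c_2\beta-(2n+1)C_2^2\beta^2.
$$

Taking $\beta$ to be a small constant times $1/n$ gives $\mathcal E_n(f)\ge c/n$. Both $\mathcal E_n$ and the sup norm are continuous under uniform convergence. After decreasing $c$, the claimed bound therefore holds for an actual network. ∎
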